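\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{ann}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\wh}{\widehat}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}

\title[Chain ladder bounds without Mack's assumptions]{Prediction Bounds for the Chain Ladder Reserve of Large Portfolios without Mack's Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Steinmetz and Jentsch justified the Mack bootstrap for a growing number of accident years, under Mack's model and with the true family of distributions. We show that for large portfolios, valid prediction bounds for the chain ladder reserve need none of these three conditions.

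We replace Mack's variance formula by a closed formula that allows arbitrary dependence between development years, and attach a Student quantile to each of its terms. Suppose that the claims are i.i.d.\ with finite fourth moments, that at least two accident years are fully developed, and that $\alpha\le 0.05$. The resulting bound is then exceeded with probability at most $\alpha$ plus a remainder that vanishes as the number of claims per year grows. The remainder depends on the shape of the triangle only through the fraction of fully developed years.

In the large exposure limit on a fixed triangle, the bound has minimax mean squared margin. With only one fully developed year, the minimax value is infinite. In the same limit, the parametric Mack bootstrap undercovers even under Mack's model, whereas the Merz--W\"uthrich formula for the one-year variance stays correct under any dependence between development years.
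\end{abstract}

\maketitle

\section{Introduction}

A non-life insurer has to hold capital against the possibility that its outstanding claims cost more than predicted. The prediction usually comes from the chain ladder method. \citet{mack1993} supplied a standard error for it, and the Mack bootstrap of \citet{england2006} supplies the high quantiles on which the capital is based. Simulation studies have raised doubts about these quantiles \citep{gibson2007}.

A rigorous justification was given by \citet{sj2023}, building on \citet{sj2022}. It rests on three conditions: the number of accident years tends to infinity, the claims follow Mack's model, and the bootstrap uses the true family of distributions. In their limit the estimation uncertainty is negligible, and so is the error in the variance parameters. An insurer, however, typically has few accident years and many claims in each. Estimation and process uncertainty are then of the same order. Moreover, a claim that is paid over several years makes the development factors of its accident year correlated, which Mack's model excludes.

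Several authors have studied triangles of fixed size. \citet{harnau2018} and \citet{kuang2020} obtain Student forecasts in over-dispersed Poisson and log-normal models with independent cells and one dispersion parameter. \citet{engler2023} recover Mack's formula for large compound Poisson portfolios with one payment per claim, and show that Mack's variance estimators have $\chi^2$ limits. \citet{frohlich2018} treat parameter uncertainty in the one-year risk by a fiducial method. For growing triangles, \citet{hudecova2013} allow dependence within accident years through estimating equations, and \citet{oirbeek2026} give a coverage rate in a Dirichlet--gamma model. We know of no earlier coverage guarantee for the chain ladder reserve on a fixed triangle with unrestricted dependence between development years.

Our contributions are as follows. First, we compute the large exposure limit of the parametric Mack bootstrap and find that it fails for two separate reasons (Theorem~\ref{thm:mack}). Second, we construct a bound that removes both. It rests on a decomposition of the prediction variance into nonnegative terms, each of which can be estimated from one fully observed rectangle inside the triangle. Our main result, Theorem~\ref{thm:main}, is a finite-sample coverage inequality for portfolios of i.i.d.\ claims under a fourth moment condition. Third, in the large exposure limit, we show that the bound is minimax (Theorem~\ref{thm:minimax}). Under a smoothness condition it is also valid given the latest diagonal, which is the conditioning used by Steinmetz and Jentsch (Theorem~\ref{thm:limit}). In the same limit we treat the one-year risk and serially independent calendar year effects (Theorems~\ref{thm:oneyear} and~\ref{thm:calendar}). All guarantees require two fully developed accident years and a one-sided level of at least $95\%$.

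Attaching a Student quantile to each variance component is an idea of \citet{banerjee1961} for the Behrens--Fisher problem, in which \citet{taraldsen2026} recently proved the fiducial interval valid. Both results need variance estimates that are independent of the numerator, so here they would cover uncorrelated development years. \citet{hansen2025} allows dependence and obtains a Cauchy bound. Our auxiliary Lemma~\ref{lem:student} combines dependence with mixed degrees of freedom.

Section~\ref{sec:model} fixes the notation and the assumptions, and Section~\ref{sec:mack} analyzes the Mack bootstrap. The new scheme is described in Section~\ref{sec:scheme} and studied in Section~\ref{sec:theory}. Section~\ref{sec:concl} discusses the scope of the results. The proofs are in the appendix.

\section{The Chain Ladder Model}\label{sec:model}

\subsection{The predictive root and Mack's formula}

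Let $C_{i,j}\ge0$ be the cumulative claims of accident year $i=0,\dots,I$ after development year $j=0,\dots,J$, where $1\le J\le I$. The cells with $i+j\le I$ are observed, and $\mathcal Q=(C_{i,(I-i)\wedge J})_{i\le I}$ is the latest diagonal. The reserve is $R=\sum_i(C_{i,J}-C_{i,(I-i)\wedge J})$. Put
\[
F_{i,j}=\frac{C_{i,j+1}}{C_{i,j}},\qquad S_j^{(k)}=\sum_{i\le k}C_{i,j},\qquad \nu_j=I-j-1,\qquad \nu=\nu_{J-1}=I-J .
\]
Thus $F_{i,j}$ is observed for $i\le\nu_j$, and $\nu+1$ accident years are fully developed. Except in Theorem~\ref{thm:minimax}(ii), we assume $\nu\ge1$. Unless stated otherwise, sums and products over development years run from $0$ to $J-1$.

The usual estimators are
\[
\wh f_j=\frac{S_{j+1}^{(\nu_j)}}{S_j^{(\nu_j)}},\qquad \wh\sigma_j^2=\frac1{\nu_j}\sum_{i\le\nu_j}C_{i,j}(F_{i,j}-\wh f_j)^2 .
\]
When the chain ladder has completed the rectangle, consecutive column totals have ratio $\wh f_j$. The total of column $j$ is therefore $\wh T_j=S_0^{(I)}\wh f_0\cdots\wh f_{j-1}$. With $T=S_J^{(I)}$ and $\wh T=\wh T_J$, the chain ladder reserve $\wh R$ satisfies $R-\wh R=T-\wh T$. Define
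\begin{equation}\label{eq:shat}
\wh s_j=\frac{S_j^{(\nu_j)}}{\wh T_j}=\prod_{k\le j}\frac{S_k^{(\nu_k)}}{S_k^{(\nu_k+1)}},\qquad
\wh a_j=\frac1{\wh s_j}-1,\qquad \wh b_j=\wh a_j-\wh a_{j-1},\qquad
\wh\tau_j=\frac{\wh\sigma_j^2}{\wh f_j^2\,\wh T_j},
\end{equation}
where $\wh a_{-1}=0$. By telescoping, and since $\wh T=S_J^{(\nu)}/\wh s_{J-1}$,
\begin{equation}\label{eq:root}
\frac T{\wh T}=\prod_j\frac{S_{j+1}^{(I)}/S_j^{(I)}}{\wh f_j}
=\prod_j\frac{S_J^{(\nu_j+1)}/S_j^{(\nu_j+1)}}{S_J^{(\nu_j)}/S_j^{(\nu_j)}} .
\end{equation}
In this notation, Mack's estimate of the mean squared error of prediction is $\wh T^2\sum_j\wh a_j\wh\tau_j$. The linearized one-year formula of \citet{merz2008} is $\wh T^2\sum_j\wh b_j\wh\tau_j$. Compact forms of this kind are due to \citet{rohr2016} and \citet{gisler2019}.

We write $\mathcal T_m(x)$ for the upper tail of Student's distribution with $m$ degrees of freedom and $t_{m,\alpha}$ for its upper $\alpha$-quantile. Their normal counterparts are $\bar\Phi$ and $z_\alpha$.

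\subsection{Two stochastic frameworks}

The first framework is used for the finite-sample result.

\begin{ann}[Portfolio of independent claims]\label{ass:A}
Row $i$ of $(C_{i,j})$ is the sum of $n_i$ claim histories. All histories are independent copies of a nonnegative vector $(X_0,\dots,X_J)$ with $0<EX_j<\infty$. With $\eta_j=X_j/EX_j-1$ and a constant $\kappa\ge1$,
\[
E\eta_j^4\le\kappa^2\quad(0\le j\le J),\qquad EL^4\le\kappa\,(EL^2)^2
\]
for every linear combination $L$ of the differences $\eta_{j+1}-\eta_j$.
\end{ann}

Every such law with finite fourth moments satisfies the two inequalities for some $\kappa$. Claims may be reported late, paid in instalments, reopened or partly recovered. Random claim counts that are independent of the histories are handled by conditioning on them.

In the second framework $I$ and $J$ are fixed, and the array depends on an index $n\to\infty$.

\begin{ann}[Large exposure]\label{ass:B}
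With probability tending to one, all cells are positive. There are positive constants $\lambda_n$, $f_{j,n}$ and $\epsilon_n\to0$ such that
\begin{equation}\label{eq:B}
\Big(\big(C_{i,0}/\lambda_n\big)_i,\ \big(\epsilon_n^{-1}\log(F_{i,j}/f_{j,n})\big)_{i,j}\Big)\overset d\longrightarrow(c,Y),
\end{equation}
where all $c_i>0$. Given $c$, the rows of $Y$ are independent with laws $\mathcal N(0,\Sigma/p_i)$, where $p_i=c_i/\sum_kc_k$. The $J\times J$ covariance matrix $\Sigma\ne0$ is arbitrary and may depend on $c$.
\end{ann}

\begin{rem}[Examples]\label{rem:ex}\
\begin{itemize}
\item[(i)] Consider i.i.d.\ claim histories with a fixed law, finite second moments and $n_i/n\to c_i$. By the central limit theorem, \eqref{eq:B} holds with $\epsilon_n=n^{-1/2}$ and with $\Sigma$ proportional to the covariance matrix of $(\eta_{j+1}-\eta_j)_j$.
\item[(ii)] Mack's model with gamma or log-normal factors and $C_{i,0}=nc_i$ gives a diagonal $\Sigma$. If all $\sigma_j>0$, then \eqref{eq:B} holds in total variation, by Scheff\'e's theorem. Setup a) in the simulations of \citet{sj2023} is of this kind, with coefficients of variation of about $3\%$ or less.
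\item[(iii)] Let every claim pay one unit at once, and let it turn into an annuity of one unit per year with probability $\beta_n$. If $n_i=n$, $\beta_n\to0$ and $n\beta_n\to\infty$, then \eqref{eq:B} holds with $\epsilon_n^2=\beta_n/n$, and all entries of $\Sigma$ are equal.
\end{itemize}
\end{rem}

Given shares $p_i$, we use the population versions of \eqref{eq:shat} and weighted means of any array $Y$:
\[
s_j=\sum_{i\le\nu_j}p_i,\quad a_j=\frac1{s_j}-1,\quad a_{-1}=0,\quad b_j=a_j-a_{j-1}>0,\quad
\bar Y_j^{(k)}=\frac{\sum_{i\le k}p_iY_{i,j}}{\sum_{i\le k}p_i}.
\]

\section{Asymptotic Theory for the Mack Bootstrap on a Fixed Triangle}\label{sec:mack}

We begin with the limit that a bootstrap would have to reproduce.

\begin{prop}[Asymptotics for the predictive root]\label{prop:root}
Under Assumption~\ref{ass:B}, jointly,
\begin{equation}\label{eq:xi}
\frac{R-\wh R}{\epsilon_n\wh T}\overset d\longrightarrow\xi=\sum_j\big(\bar Y_j^{(I)}-\bar Y_j^{(\nu_j)}\big),\qquad
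\frac{\wh\tau_j}{\epsilon_n^2}\overset d\longrightarrow\Sigma_{jj}V_j .
\end{equation}
Given $c$, we have $\nu_jV_j\sim\chi^2_{\nu_j}$ and $\xi\sim\mathcal N(0,v)$, where
\[
v=\sum_{j,k}a_{j\wedge k}\Sigma_{jk}>0 .
\]
\end{prop}

We consider the fully parametric Mack bootstrap \citep[Remark 3.1(iv)]{sj2023}. It redraws each observed factor with mean $\wh f_j$ and variance $\wh\sigma_j^2/C_{i,j}$, and averages the draws with weights $C_{i,j}$ to get $\wh f_j^*$. It then develops the diagonal using factors with mean $\wh f_j^*$ and variance $\wh\sigma_j^2/C_{i,j}^*$. The draws are gamma or log-normal. Let $U_\alpha^*$ be the upper $\alpha$-quantile of the simulated reserve.

\begin{thm}[Undercoverage of the Mack bootstrap]\label{thm:mack}
Suppose Assumption~\ref{ass:B} holds with nonrandom $c$, and let $0<\alpha<1/2$. In both cases below, $\alpha^*=\lim_nP(R>U_\alpha^*)$ exists.
\begin{itemize}
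\item[(i)] If $\Sigma$ is diagonal, then $\alpha<\alpha^*\le\mathcal T_\nu(z_\alpha)$. The upper bound is attained when only the last diagonal entry is nonzero.
\item[(ii)] If all $p_i$ are equal and all entries of $\Sigma$ are equal, then $\alpha^*\to\bar\Phi\big(z_\alpha\sqrt{3/(2J+1)}\big)$ as $I\to\infty$ with $J$ fixed.
\end{itemize}
\end{thm}

The failure in (i) comes from treating $\wh\sigma_j$ as known. For $\alpha=0.5\%$, the worst case is $11.8\%$ with two fully developed years and $2.5\%$ with six. The failure in (ii) comes from ignoring the off-diagonal entries of $\Sigma$, and more history does not cure it. For the annuity portfolio with $J=10$, the nominal $0.5\%$ becomes $16.5\%$.

\section{An Alternative Prediction Scheme}\label{sec:scheme}

\subsection{A decomposition of the prediction variance}

The natural decomposition of $v$ is by accident year, $v=\sum_kb_k\sum_{j,l\ge k}\Sigma_{jl}$. Each of its terms involves the last column, which is observed in only $\nu+1$ rows. Estimating $\Sigma$ entry by entry uses more data, but can give a negative variance. We therefore decompose in the opposite direction.

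Put $d_l=1/a_l-1/a_{l+1}>0$, with $1/a_J=0$. Since $a_{j\wedge k}=a_ja_k/a_{j\vee k}=a_ja_k\sum_{l\ge j\vee k}d_l$, every $x\in\mathbb R^J$ satisfies
\begin{equation}\label{eq:key}
\sum_kb_k\Big(\sum_{j\ge k}x_j\Big)^2=\sum_{j,k}a_{j\wedge k}x_jx_k=\sum_ld_l\Big(\sum_{j\le l}a_jx_j\Big)^2 .
\end{equation}
Consequently,
\begin{equation}\label{eq:theta}
v=\sum_l\theta_l,\qquad \theta_l=d_l\sum_{j,k\le l}a_ja_k\Sigma_{jk}\ge0 .
\end{equation}
The term $\theta_l$ is the variance of a single linear combination of the first $l+1$ development steps. That combination is observed in $\nu_l+1$ accident years.

\subsection{The algorithm}

\begin{itemize}
\item[Step 1.] Compute $\wh R$, $\wh T$, $\wh s_l$, $\wh a_l$ and $\wh d_l=1/\wh a_l-1/\wh a_{l+1}$, with $1/\wh a_J=0$.
\item[Step 2.] For each $l=0,\dots,J-1$, take the observed rectangle $i\le\nu_l$, $j\le l+1$, and compute
\[
\pi_{i,j}^{(l)}=\frac{C_{i,j}}{S_j^{(\nu_l)}},\qquad
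H_{i,l}=\sum_{j\le l}\wh a_j\big(\pi_{i,j+1}^{(l)}-\pi_{i,j}^{(l)}\big),\qquad
\wh\theta_l=\frac{\wh d_l\,\wh s_l}{\nu_l}\sum_{i\le\nu_l}\frac{H_{i,l}^2}{\pi_{i,l}^{(l)}} .
\]
\item[Step 3.] Compute $\wh q_\alpha=\big(\sum_lt_{\nu_l,\alpha}^2\,\wh\theta_l\big)^{1/2}$.
\item[Step 4.] Report the bounds $U_\alpha=\wh R+\wh T\wh q_\alpha$ and $L_\alpha=\wh R-\wh T\wh q_\alpha$.
\end{itemize}
If an observed cell is zero, we set $U_\alpha=\infty$ and $L_\alpha=-\infty$.

The scheme uses only the triangle and has no tuning parameter. The quantity $\wh T^2\sum_l\wh\theta_l$ takes the place of Mack's formula, and equals it when $J=1$.

\section{Theory for the Alternative Scheme}\label{sec:theory}

Throughout this section, $0<\alpha\le0.05$.

\subsection{Coverage in finite samples}

\begin{thm}[Coverage without Mack's assumptions]\label{thm:main}
There is a constant $K_\alpha$, depending only on $\alpha$, with the following property. If $I>J\ge1$ and Assumption~\ref{ass:A} holds with $n=\min_in_i\ge1$, then
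\[
\max\big\{P(R>U_\alpha),\,P(R<L_\alpha)\big\}\le\alpha+K_\alpha\Big(\frac\kappa n\cdot\frac{I+1}{I-J+1}\Big)^{1/14}.
\]
\end{thm}

The accident years may have very different volumes, and the triangle may stay fixed or grow. For fixed $J$ and $\kappa$, the remainder tends to zero as $n\to\infty$, uniformly in $I$. We have not optimized the exponent or evaluated $K_\alpha$.

\subsection{Conditional coverage and length}

\begin{thm}[Large exposure asymptotics]\label{thm:limit}
Under Assumption~\ref{ass:B}, $\wh q_\alpha/\epsilon_n$ converges in distribution to a variable $q$ with $E(q^2\mid c)=\sum_lt_{\nu_l,\alpha}^2\theta_l$. Moreover:
\begin{itemize}
\item[(i)] $\lim_nP(R>U_\alpha)=\lim_nP(R<L_\alpha)\le\alpha$. Equality holds if only the last diagonal entry of $\Sigma$ is nonzero.
\item[(ii)] If \eqref{eq:B} holds in total variation and $(c,Y)$ has a Lebesgue density, then
\[
P(R>U_\alpha\mid\mathcal Q)\le\alpha+o_P(1).
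\]
\item[(iii)] If $c$ is nonrandom, then for a constant $K'_\alpha$ depending only on $\alpha$,
\[
E\Big|\frac{q^2}{z_\alpha^2v}-1\Big|\le K'_\alpha\sum_l\frac{\theta_l}{v\sqrt{\nu_l}}\le\frac{K'_\alpha}{\sqrt\nu}.
\]
The middle expression also tends to zero as $I\to\infty$ with $J=I-1$, provided that the $p_i$ are equal and $\Sigma$ is proportional to $\operatorname{diag}(\tau_0,\dots,\tau_{J-1})$ for a fixed sequence with $\tau_0>0$ and $\sum_{j\ge0}(j+1)^2\tau_j<\infty$.
\end{itemize}
\end{thm}

Part (iii) says that, as history accumulates, the margin approaches the one that would be used if $\Sigma$ were known. Its summability condition is the analogue of Assumption 2.4(ii) of \citet{sj2023}.

For short histories the Student quantiles are costly. At $\alpha=0.5\%$ we have $z_\alpha=2.58$, $t_{10,\alpha}=3.17$ and $t_{1,\alpha}=63.7$. In the worst case this cost cannot be avoided. Let $\mathcal M$ be the class of models that satisfy Assumption~\ref{ass:B} with nonrandom $c$. Let $\mathcal M_0\subset\mathcal M$ consist of the log-normal Mack models
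\begin{equation}\label{eq:M0}
C_{i,j}=n\quad(j<J),\qquad \log F_{i,J-1}=n^{-1/2}(\mu+\sigma N_i),
\end{equation}
with $\mu\in\mathbb R$, $\sigma>0$ and independent standard normal $N_i$. Call a sequence $U^n$ of measurable functions of the triangle \emph{valid} on a class if $\limsup_nP(R>U^n)\le\alpha$ in each of its models. Its standardized mean squared margin in a model is
\[
\mathcal K(U)=\sup_{B>0}\ \limsup_n\ E\min\Big\{B,\ \frac{(U^n-\wh R)_+^2}{\epsilon_n^2\,\wh T^2\,v}\Big\}.
\]

\begin{thm}[Minimax margin]\label{thm:minimax}\
\begin{itemize}
\item[(i)] Let $J<I$. Every sequence valid on $\mathcal M_0$ has $\sup_{\mathcal M_0}\mathcal K\ge t_{\nu,\alpha}^2$. The bound $U_\alpha$ is valid on $\mathcal M$ and has $\sup_{\mathcal M}\mathcal K=t_{\nu,\alpha}^2$.
\item[(ii)] Let $J=I$. Every sequence valid on $\mathcal M_0$ has $\sup_{\mathcal M_0}\mathcal K=\infty$.
\end{itemize}
\end{thm}

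Thus assuming Mack's model, even with a known log-normal family, does not lower the minimax margin. Part (ii) explains why we require two fully developed years.

\subsection{The one-year risk}

Let $\wh T^+=S_0^{(I)}\prod_jS_{j+1}^{(\nu_j+1)}/S_j^{(\nu_j+1)}$ be the chain ladder estimate of $T$ after the next diagonal has been observed. The one-year loss is $\wh T^+-\wh T$. Unlike the ultimate loss, its limit does not depend on the correlations between development years.

\begin{thm}[Robustness of the Merz--W\"uthrich formula]\label{thm:oneyear}
Under Assumption~\ref{ass:B}, $(\wh T^+-\wh T)/(\epsilon_n\wh T)$ converges in distribution to a variable that is $\mathcal N(0,\sum_jb_j\Sigma_{jj})$ given $c$, whatever the off-diagonal entries of $\Sigma$. Moreover,
\[
\lim_nP\Big(\wh T^+-\wh T>\wh T\Big(\sum_jt_{\nu_j,\alpha}^2\,\wh b_j\wh\tau_j\Big)^{1/2}\Big)\le\alpha .
\]
\end{thm}

\subsection{Calendar year effects}

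The same construction can be applied along the diagonals. We add the two variance estimates, in the spirit of two-way clustering \citep{cameron2011}.

Write $\xi=\sum_{i,j}u_{i,j}Y_{i,j}$, where $u_{i,j}=p_i(1-1_{\{i\le\nu_j\}}/s_j)$ for $0\le i\le I$ and $u_{i,j}=0$ otherwise. Let $A_{jl}=\sum_{k\in\mathbb Z}u_{k-j,j}u_{k-l,l}$. The vectors $(u_{k-j,j})_j$ for $k=0,\dots,J-1$ form a triangular system with diagonal entries $-p_0a_k\neq0$, so $A$ is positive definite. Factor it as $A=MM'$, with $M$ upper triangular with positive diagonal. Let $\wh M$ be this factor at $p_i=C_{i,0}/S_0^{(I)}$. Finally, let $\wh\theta_l^{\,\mathrm{cal}}$ be the sample variance, with divisor $\nu_l$, of the $\nu_l+1$ observed numbers
\[
\sum_{j\le l}\wh M_{jl}\log F_{k-j,j},\qquad k=l,\dots,I-1 .
\]

\begin{thm}[Dependence along rows and diagonals]\label{thm:calendar}
Suppose Assumption~\ref{ass:B} holds with the limit $Y_{i,j}$ in \eqref{eq:B} replaced by $Y_{i,j}+W_{i+j,j}$. Given $c$, let the vectors $(W_{k,j})_j$, $k\ge0$, be i.i.d.\ $\mathcal N(0,\Gamma)$ and independent of $Y$, with $\Gamma$ arbitrary. Then
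\[
\lim_nP\Big(R-\wh R>\wh T\Big(\sum_lt_{\nu_l,\alpha}^2\big(\wh\theta_l+\wh\theta_l^{\,\mathrm{cal}}\big)\Big)^{1/2}\Big)\le\alpha .
\]
\end{thm}

\section{Conclusion}\label{sec:concl}

For a large portfolio with two fully developed accident years, the triangle alone yields asymptotically valid bounds for the chain ladder reserve. Mack's moment conditions and the choice of a parametric family are not needed. In the large exposure limit, the unavoidable worst-case price of a short history is a Student quantile with $I-J$ degrees of freedom.

The results have limits. All accident years must share one expected development pattern, so trends and persistent inflation shocks are excluded. Development beyond year $J$ is not covered. Coverage is unconditional or conditional on the diagonal, and we make no claim given the whole triangle. When the portfolio is small or late payments are very rare, $\kappa/n$ is large and Theorem~\ref{thm:main} is uninformative. Non-Gaussian limits such as those of \citet{sj2022} then remain relevant.

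\appendix

\section{Auxiliary Results}

\subsection{Student quantiles under Gaussian dependence}

When $\Sigma$ is not diagonal, the variance estimates depend on each other and on the predictive root. The following lemma deals with this. Let $\Psi(y)=P(\chi_1^2>y)$. This function is decreasing and strictly convex, with $-\Psi'(y)=\psi(y)=(2\pi y)^{-1/2}e^{-y/2}$.

\begin{lem}\label{lem:student}
Let $\xi\in\mathbb R$ and finitely many $G_l\in\mathbb R^{m_l}$, $m_l\ge1$, be centered and jointly Gaussian. Suppose that $\Cov(G_l)\succeq\theta_l\Id$ with $\theta_l\ge0$, and that $\Var\xi=\sum_l\theta_l>0$. Let $0<\alpha\le0.09$ and $q=(\sum_lt_{m_l,\alpha}^2|G_l|^2/m_l)^{1/2}$. Then $P(\xi>q)\le\alpha$ and $P(\xi=q)=0$.
\end{lem}

\begin{proof}
We have $\mathcal T_1(1)=0.25$, $\mathcal T_2(\sqrt2)>0.14$, $\mathcal T_3(\sqrt3)=\frac14-\frac1{2\pi}>0.09$ and $\mathcal T_4(\sqrt2)>0.11$. Also $\mathcal T_m(\sqrt{5/3})\ge\bar\Phi(\sqrt{5/3})>0.09$ for all $m$. Hence $\beta=t_{m,\alpha}^2/m$ satisfies
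\begin{equation}\label{eq:beta}
\beta\ge1\quad(m\le2),\qquad \beta(m-2)\ge1\quad(m\ge3).
\end{equation}
All the quantiles exceed one, so $E(\xi^2-q^2)<0$. Thus $\xi^2-q^2$ is a nonzero polynomial in independent normal variables, and $P(\xi=q)=0$.

Scale so that $\sum_l\theta_l=1$ and drop the terms with $\theta_l=0$. Replace $G_l$ by $\theta_l^{1/2}\Cov(G_l)^{-1/2}G_l$, which does not increase $|G_l|$. For a standard normal vector $g$ we can then write
\[
\xi=u'g,\qquad q^2=g'Bg,\qquad B=\sum_l\theta_l\beta_lP_l ,
\]
where $|u|=1$, $\beta_l=t^2_{m_l,\alpha}/m_l$ and $P_l$ is an orthogonal projection of rank $m_l$. By symmetry it suffices to show $P(g'(uu'-B)g>0)\le2\alpha$. We may assume that $uu'-B$ has an eigenvalue $\mu>0$.

\emph{Step 1: separating the numerator.} Put $B_\mu=B+\mu\Id$. The eigenvalue equation gives $u'B_\mu^{-1}u=1$, so $\omega=B_\mu^{-1/2}u$ is a unit vector. From $\omega'B_\mu\omega=1$ we get $\mu=1-\omega'B\omega$. Let $\Pi=\Id-\omega\omega'$. The matrix $B_\mu-uu'=B_\mu^{1/2}\Pi B_\mu^{1/2}$ has the same spectrum as $\Pi B_\mu\Pi$. Subtracting both from $\mu\Id$ shows that $uu'-B$ has the same spectrum as $\mu\omega\omega'-\Pi B\Pi$. Since $\omega'g$ and $\Pi g$ are independent,
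\[
P\big(g'(uu'-B)g>0\big)=E\,\Psi\Big(\frac{\sum_l\theta_lQ_l}{\sum_l\theta_l\mu_l}\Big),
\]
where $Q_l=\beta_l\,g'\Pi P_l\Pi g$, $\mu_l=1-\beta_lr_l$ and $r_l=\omega'P_l\omega\in[0,1]$.

Deleting from both sums the indices with $\mu_l\le0$ does not increase the ratio. What remains is a convex combination of the $Q_l/\mu_l$ with nonrandom weights. By convexity it suffices to show $E\Psi(Q_l/\mu_l)\le2\alpha$ whenever $\mu_l>0$.

\emph{Step 2: one projection.} Drop the index $l$. The nonzero eigenvalues of $\Pi P\Pi$ are those of $P\Pi P=P-P\omega\omega'P$. So $Q_l/\mu_l$ has the law of
\[
A_r=\frac{\beta}{1-\beta r}\big(|Z|^2-rZ_1^2\big),\qquad Z\sim\mathcal N(0,\Id_m),
\]
and $E\Psi(A_0)=2\alpha$. If $\beta\ge1$, then $A_r\ge A_0$ and we are done.

Let $\beta<1$. Then $m\ge3$ by \eqref{eq:beta}, and
\[
\frac d{dr}E\Psi(A_r)=-\frac\beta{1-\beta r}\,E\big[(A_r-Z_1^2)\psi(A_r)\big].
\]
Differentiation under the expectation is justified by $\psi(A_r)\le(\beta Z_2^2+\beta Z_3^2)^{-1/2}$. Let $\widetilde E$ denote expectation under the law of $Z$ reweighted by $\psi(A_r)$. Put $x=\widetilde E(A_r-Z_1^2)$ and $y=\widetilde EZ_1^2$. We must show $x\ge0$.

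The weight is nonincreasing in $Z_1^2$, so $y\le1$. In polar coordinates, the reweighted law of $|Z|^2+A_r$ given $Z/|Z|$ is $\chi^2_{m-1}$. Hence $\widetilde E|Z|^2=m-1-x-y$. Applying $\widetilde E$ to the identity $A_r=\beta(|Z|^2+r(A_r-Z_1^2))$ now gives
\[
\big(1+\beta(1-r)\big)x=\beta(m-1)-(1+\beta)y\ge\beta(m-2)-1\ge0 .\qedhere
\]
\end{proof}

\subsection{Linearization}\label{app:lin}

Assume \eqref{eq:B} with any limit law for which $c>0$. Let $Y^n$ be the second array on its left side, and let $p_i^n=C_{i,0}/S_0^{(I)}$. In this subsection all right sides are evaluated at $(p^n,Y^n)$. By tightness, for $i\le k$,
\begin{equation}\label{eq:lin}
\frac{C_{i,j}}{S_j^{(k)}}=\frac{p_i}{p_0+\dots+p_k}+O_P(\epsilon_n),\qquad
\frac{S_{j+1}^{(k)}}{S_j^{(k)}}=f_{j,n}\big(1+\epsilon_n\bar Y_j^{(k)}+O_P(\epsilon_n^2)\big).
\end{equation}
Hence $\wh s_j=s_j+o_P(1)$ and $\pi^{(l)}_{i,j+1}-\pi^{(l)}_{i,j}=\epsilon_n(p_i/s_l)(Y_{i,j}-\bar Y_j^{(\nu_l)})+o_P(\epsilon_n)$. Using \eqref{eq:root} we obtain, up to terms that are $o_P(1)$,
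\begin{gather}
\frac{R-\wh R}{\epsilon_n\wh T}=\xi,\qquad
\frac{\wh\tau_j}{\epsilon_n^2}=\frac1{\nu_j}\sum_{i\le\nu_j}p_i\big(Y_{i,j}-\bar Y_j^{(\nu_j)}\big)^2,\label{eq:lin1}\\
\frac{\wh\theta_l}{\epsilon_n^2}=\Theta_l:=\frac{d_l}{\nu_l}\sum_{i\le\nu_l}p_i\Big(\sum_{j\le l}a_j\big(Y_{i,j}-\bar Y_j^{(\nu_l)}\big)\Big)^2 .\label{eq:lin2}
\end{gather}
The right sides are continuous in $(p,Y)$, so these statistics converge jointly. The expansion of $R-\wh R$ also holds for $J=I$.

\section{Proofs of Section 3}

\subsection{Proof of Proposition~\ref{prop:root}}

Convergence follows from \eqref{eq:lin1}. Given $c$,
\begin{equation}\label{eq:cov}
\Cov\big(\bar Y_j^{(k)},\bar Y_l^{(k')}\big)=\frac{\Sigma_{jl}}{p_0+\dots+p_{k\vee k'}} .
\end{equation}
So the $j$th and $l$th terms of $\xi$ have covariance $\Sigma_{jl}(1/s_{j\wedge l}-1)$, which gives $v$. The matrix $(a_{j\wedge k})$ is positive definite by \eqref{eq:key}, so $v>0$.

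The sum in \eqref{eq:lin1} is the squared length of the projection of $(\sqrt{p_i}\,Y_{i,j})_{i\le\nu_j}\sim\mathcal N(0,\Sigma_{jj}\Id)$ on the hyperplane orthogonal to $(\sqrt{p_i})_{i\le\nu_j}$. This gives the $\chi^2$ law.\qed

\subsection{Proof of Theorem~\ref{thm:mack}}

Condition on a sequence of triangles along which the completed row shares tend to $p_i$ in every column and $\wh\tau_j/\epsilon_n^2\to\Sigma_{jj}V_j$. A standardized gamma or log-normal variable is asymptotically normal when its coefficient of variation tends to zero.

Consider $\epsilon_n^{-1}\log(F^*_{i,j}/\wh f_j)$ for $i\le\nu_j$ and $\epsilon_n^{-1}\log(F^*_{i,j}/\wh f^*_j)$ for $i>\nu_j$. By successive conditioning, these converge to independent variables $Y^*_{i,j}\sim\mathcal N(0,\Sigma_{jj}V_j/p_i)$. The simulated reserve $R^*$ therefore satisfies
\[
\frac{R^*-\wh R}{\epsilon_n\wh T}\overset d\longrightarrow\sum_j\sum_{i>\nu_j}p_i\big(Y^*_{i,j}+\bar Y_j^{*(\nu_j)}\big).
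\]
Since $(1-s_j)+(1-s_j)^2/s_j=a_j$, the limit is centered normal with variance $v^*=\sum_ja_j\Sigma_{jj}V_j$, which is positive almost surely. It follows that $(U^*_\alpha-\wh R)/(\epsilon_n\wh T)$ converges in distribution to $z_\alpha\sqrt{v^*}$, jointly with the root.

In both cases of the theorem $\sum_{j,k}\Sigma_{jk}>0$, so row $I$ gives $\xi$ a density conditionally on the $V_j$. Hence $\alpha^*=P(\xi>z_\alpha\sqrt{v^*})$.

(i) The columns of $Y$ are independent, and in each column the weighted mean is independent of the residuals. So $\xi$ is independent of the $V_j$. The weights $w_j=a_j\Sigma_{jj}/v$ sum to one, and
\[
\alpha^*=\tfrac12E\Psi\Big(z_\alpha^2\sum_jw_jV_j\Big).
\]
Strict convexity gives $\alpha^*>\frac12\Psi(z_\alpha^2)=\alpha$. Convexity also gives $\alpha^*\le\sum_jw_j\mathcal T_{\nu_j}(z_\alpha)\le\mathcal T_\nu(z_\alpha)$, with equality if $w_{J-1}=1$.

(ii) Here $a_j=(j+1)/(I-j)$, and $V_j\to1$ in probability as $I\to\infty$. Thus $v/v^*$ tends in probability to $\sum_{j,k=1}^J(j\wedge k)\big/\sum_{j=1}^Jj=(2J+1)/3$.\qed

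\section{Proofs of Section 5}

\subsection{Proof of Theorem~\ref{thm:main}}

We treat $U_\alpha$; the proof for $L_\alpha$ is the same with $-\xi$ in place of $\xi$. The letter $K$ denotes constants that depend only on $\alpha$, and $\|\cdot\|_r$ is the $L^r$ norm. Put
\[
\rho^2=\frac{\kappa(I+1)}{n(I-J+1)},\qquad h=\rho^{2/7}.
\]
We may assume $\sqrt h\le0.04$, since otherwise the claim holds with $K_\alpha=25$. Rescaling a column changes neither $T/\wh T$ nor $\wh q_\alpha$, so we assume $EX_j=1$ for all $j$.

Let $N=\sum_in_i$, $p_i=n_i/N$ and $m=Ns_{J-1}\ge n(I-J+1)$. Both $\kappa/n$ and $\kappa(J+1)/m$ are at most $\rho^2$. Define
\[
D_{i,j}=C_{i,j}/n_i-1,\qquad Y_{i,j}=D_{i,j+1}-D_{i,j},\qquad \delta_k=\big(\Var(\eta_J-\eta_k)/N\big)^{1/2}.
\]
The rows of $Y$ are independent and centered with covariance $\Sigma/p_i$, where $N\Sigma$ is the covariance matrix of $(\eta_{j+1}-\eta_j)_j$. If $\Sigma=0$, then $R=\wh R$ whenever $U_\alpha$ is finite. So assume $\Sigma\ne0$.

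Define $\xi$ from $Y$ by \eqref{eq:xi}. Its variance is $v=\sum_kb_k\delta_k^2\le4\kappa/m\le4\rho^2$. Define also
\[
g_{i,l}=t_{\nu_l,\alpha}\sqrt{d_lp_i/\nu_l}\ \sum_{j\le l}a_j\big(Y_{i,j}-\bar Y_j^{(\nu_l)}\big)\quad(i\le\nu_l),\qquad q=|g| .
\]
Then $Eq^2=\sum_lt^2_{\nu_l,\alpha}\theta_l\le Kv$.

We use two moment bounds, both obtained by expanding a fourth power. A weighted sum of independent copies of $\eta_j$ with weight vector $w$ has $L^4$ norm at most $2\sqrt\kappa\,|w|$. A linear form in $Y$ has $L^4$ norm at most $\sqrt2$ times its $L^2$ norm, because the contribution of each row has kurtosis at most $3+\kappa/n\le4$.

\emph{Step 1: a good event.} Let $x_k=\bar D_k^{(\nu_k+1)}-\bar D_k^{(\nu_k)}$ and $\Lambda=\sum_k|x_k|$. The squared weights of the claims in $x_k$ sum to $b_k/N$, and $\sum_kb_k\le N/m$. Hence $\|\Lambda\|_4\le2\sqrt{\kappa J/m}\le2\rho$.

Let $\mathcal E_0$ be the event that $\Lambda\le1$ and $|\bar D_j^{(k)}|\le1/2$ for all $0\le j\le J$ and $\nu\le k\le I$. For fixed $j$, the means $\bar D_j^{(k)}$ form a reverse martingale in $k$. The maximal inequality gives
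\[
P(\mathcal E_0^c)\le4\rho^2+4\kappa(J+1)/m\le8\rho^2 .
\]
Let $\mathcal E$ be the part of $\mathcal E_0$ on which all observed cells are positive. On $\mathcal E_0\setminus\mathcal E$ we have $U_\alpha=\infty$.

\emph{Step 2: the root.} Let $\phi(x,y)=\log(1+x+y)-\log(1+x)-y$. On the convex set $\{|x|\le\frac12,\ |x+y|\le\frac12\}$ we have $|\partial_x\phi|\le4|y|$ and $|\partial_y\phi|\le2|x+y|$.

Take $(x,y)=(\bar D_j^{(k)},\bar D_J^{(k)}-\bar D_j^{(k)})$. The logarithm of the $j$th factor in the last product of \eqref{eq:root} is the increment of $y+\phi(x,y)$ from $k=\nu_j$ to $k=\nu_j+1$. The increments of $y$ add up over $j$ to $\xi$.

The increments of $x$ and $y$ have $L^2$ norms at most $\sqrt{\kappa b_j/N}$ and $\sqrt{b_j}\,\delta_j$. At both endpoints, $\|y\|_2\le\delta_j\sqrt{N/m}$ and $\|x+y\|_2\le\sqrt{\kappa/m}$. Put $\ell=\log(T/\wh T)$. The mean value theorem and the Cauchy--Schwarz inequality give
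\[
E|\ell-\xi|1_{\mathcal E}\le K\sqrt{\kappa/m}\sum_j\sqrt{b_j}\,\delta_j\le K\rho\sqrt v .
\]
In particular $E|\ell|1_{\mathcal E}\le K\sqrt v$, and so $P(\mathcal E,\ \ell^2>h\sqrt v)\le K\sqrt{\rho/h}$. Since $|e^\ell-1-\ell|\le\ell^2$ for $|\ell|\le1$, we obtain
\begin{equation}\label{eq:s2}
P\big(\mathcal E,\ |T/\wh T-1-\xi|>2h\sqrt v\big)\le K\sqrt{\rho/h}.
\end{equation}

\emph{Step 3: the weights.} Say that $W$ is \emph{close to one} if $\|(W-1)1_{\mathcal E}\|_4\le K\rho$. By \eqref{eq:shat}, $|\log(\wh s_j/s_j)|\le2\Lambda$ on $\mathcal E$. Hence the factors $(\wh s_j/s_j)^{\pm1}$ and $(1+\bar D_j^{(k)})^{\pm1}$, $k\ge\nu$, are bounded on $\mathcal E$ and close to one. A product of boundedly many such factors and of at most two factors $1+D_{i,j}$ from different rows is again close to one, because rows are independent. This applies to
\[
\frac{\wh b_k}{b_k}=(1+D_{I-k,k})\,\frac{s_k}{\wh s_k\big(1+\bar D_k^{(\nu_k+1)}\big)},\qquad
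\frac{s_l\,\pi^{(l)}_{i,l}}{p_i}=\frac{1+D_{i,l}}{1+\bar D_l^{(\nu_l)}} .
\]
The ratio $\wh a_l/a_l$ is a convex combination of the $\wh b_k/b_k$, so it is close to one as well.

Put
\[
\widetilde g_{i,l}=t_{\nu_l,\alpha}\sqrt{d_lp_i/\nu_l}\ \frac{s_l}{p_i}H_{i,l},\qquad
w_{i,l}=\frac{\wh d_l}{d_l}\cdot\frac{\wh s_l}{s_l}\cdot\frac{p_i}{s_l\,\pi^{(l)}_{i,l}},
\]
so that $\wh q_\alpha^{\,2}=\sum_{i,l}w_{i,l}\,\widetilde g_{i,l}^2$. Replacing $w$ by $w\wedge1$ and using the triangle inequality, with products taken coordinatewise, gives
\begin{equation}\label{eq:s3a}
\wh q_\alpha\ge q-|(1-w)_+\,g|-|\widetilde g-g| .
\end{equation}

We have $\wh d_l=\wh b_{l+1}/(\wh a_l\wh a_{l+1})$ for $l<J-1$, and $\wh d_{J-1}=1/\wh a_{J-1}$. So $w_{i,l}$ is a product of at most five terms $W^{\pm1}$, with each $W$ positive on $\mathcal E$ and close to one. For positive numbers, $(1-xy)_+\le(1-x)_++(1-y)_+$ and $(1-1/x)_+\le|x-1|$. Hence $\|(1-w_{i,l})_+1_{\mathcal E}\|_4\le K\rho$, and H\"older's inequality yields
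\begin{equation}\label{eq:s3b}
E|(1-w)_+\,g|^21_{\mathcal E}\le K\rho^2Eq^2\le K\rho^2v .
\end{equation}

\emph{Step 4: the residuals.} Summation by parts gives $H_{i,l}=\sum_{k\le l}\wh b_k(\pi^{(l)}_{i,l+1}-\pi^{(l)}_{i,k})$. Fix $l$ and $i\le\nu_l$. Write $\bar D=\bar D^{(\nu_l)}$, $y_k=D_{i,l+1}-D_{i,k}$ and $\bar y_k=\bar D_{l+1}-\bar D_k$. Then
\[
\frac{s_l}{p_i}H_{i,l}=\sum_{k\le l}\wh b_k\Big(\frac{y_k}{1+\bar D_{l+1}}-\frac{(1+D_{i,k})\,\bar y_k}{(1+\bar D_{l+1})(1+\bar D_k)}\Big)=\sum_{k\le l}b_k\big(W_ky_k-W_k'\bar y_k\big).
\]
Here $W_k$ and $W'_k$ are close to one by Step 3, because $I-k>i$. Setting them equal to one turns $\widetilde g_{i,l}$ into $g_{i,l}$. Both $y_k$ and $\bar y_k$ have $L^4$ norm at most $\sqrt{2/p_i}\,(\delta_k+\delta_{l+1})$. As $(\nu_l+1)/\nu_l\le2$, we get
\[
E|\widetilde g-g|^21_{\mathcal E}\le K\rho^2\sum_ld_l\Big(\sum_{k\le l}b_k(\delta_k+\delta_{l+1})\Big)^2 .
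\]

The last sum has a bound of Hardy's type that does not depend on $J$. Its inner sum equals $\sum_{k\le l}b_k(\delta_k-\delta_{l+1})+2a_l\delta_{l+1}$. Since $\delta_J=0$, identity \eqref{eq:key} for the vector $(\delta_j-\delta_{j+1})_j$ gives
\[
\sum_ld_l\Big(\sum_{k\le l}b_k(\delta_k-\delta_{l+1})\Big)^2=v .
\]
Also $\sum_ld_la_l^2\delta_{l+1}^2\le v$, because $d_la_l^2\le b_{l+1}$ for $l<J-1$. The sum in question is therefore at most $9v$. Together with \eqref{eq:s3a} and \eqref{eq:s3b}, this gives $P(\mathcal E,\ \wh q_\alpha<q-h\sqrt v)\le K\rho^2/h^2$. Combining this with Step 1 and \eqref{eq:s2},
\begin{equation}\label{eq:s4}
P(R>U_\alpha)\le P\big(\xi>q-3h\sqrt v\big)+K\sqrt{\rho/h}.
\end{equation}

\emph{Step 5: Gaussian approximation.} We use Lindeberg's replacement method. The vector $(\xi,g)/\sqrt v$ is a sum of independent centered vectors $\zeta_u$, one for each claim. Each $\zeta_u$ is linear in the differences $\eta_{j+1}-\eta_j$ of that claim.

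We have $\sum_uE|\zeta_u|^2\le K$. Since every row contains at least $n$ identically distributed terms, $E|\zeta_u|^2\le K/n$. Assumption~\ref{ass:A} and Minkowski's inequality give $E|\zeta_u|^4\le\kappa(E|\zeta_u|^2)^2$. Hence
\[
\sum_uE|\zeta_u|^3\le\sum_u\big(E|\zeta_u|^2\,E|\zeta_u|^4\big)^{1/2}\le K\sqrt{\kappa/n}\le K\rho .
\]
The same bound holds for Gaussian vectors with the same covariances.

Fix a smooth nondecreasing function $\chi$ that is $0$ on $(-\infty,-5]$ and $1$ on $[-4,\infty)$. The function
\[
(x,z)\mapsto\chi\big((x-\sqrt{|z|^2+h^2}\,)/h\big)
\]
lies between the indicators of $\{x>|z|-3h\}$ and $\{x>|z|-5h\}$. Its third derivatives in unit directions are bounded by $Kh^{-3}$ in every dimension. Replace the $\zeta_u$ one at a time by their Gaussian counterparts and apply Taylor's formula. This gives
\[
P\big(\xi>q-3h\sqrt v\big)\le P_G\big(\xi>q-5h\sqrt v\big)+K\rho h^{-3},
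\]
where under $P_G$ the rows of $Y$ are independent $\mathcal N(0,\Sigma/p_i)$.

\emph{Step 6: the Gaussian case.} The last probability is at most
\[
P_G\big(\xi>(1-\sqrt h)q\big)+P_G\big(q<5\sqrt{hv}\big).
\]
By the projection argument of Proposition~\ref{prop:root}, $q^2=\sum_lt^2_{\nu_l,\alpha}|G_l|^2/\nu_l$, where $G_l\sim\mathcal N(0,\theta_l\Id_{\nu_l})$ is linear in $Y$. A Student density at $x>0$ is at most $1/(2x)$, so $(1-\sqrt h)\,t_{k,\alpha}\ge t_{k,\alpha+\sqrt h}$ for all $k$. Since $\alpha+\sqrt h\le0.09$, Lemma~\ref{lem:student} and \eqref{eq:theta} bound the first term by $\alpha+\sqrt h$.

For the second term, $q^2/v$ dominates a convex combination of variables with laws $\chi^2_{\nu_l}/\nu_l$. By convexity, for $x>0$,
\[
P_G(q<x\sqrt v)\le e\,E_G\,e^{-q^2/(x^2v)}\le e\,(1+2/x^2)^{-1/2}\le2x .
\]
Inserting these bounds in \eqref{eq:s4} gives
\[
P(R>U_\alpha)\le\alpha+K\big(\sqrt h+\rho h^{-3}+\sqrt{\rho/h}\big)\le\alpha+K\rho^{1/7}.
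\]
This is the claim.\qed

\subsection{Proof of Theorem~\ref{thm:limit}}

By \eqref{eq:lin2}, $q^2=\sum_lt^2_{\nu_l,\alpha}\Theta_l$. Given $c$, the projection argument gives $\nu_l\Theta_l=|G_l|^2$ with $G_l\sim\mathcal N(0,\theta_l\Id_{\nu_l})$ linear in $Y$. The formula for $E(q^2\mid c)$ follows.

(i) By \eqref{eq:theta} and Lemma~\ref{lem:student}, $P(\xi>q\mid c)\le\alpha$ and $P(\xi=q)=0$. By symmetry, both limits equal $P(\xi>q)$. If only the last diagonal entry of $\Sigma$ is nonzero, then $\theta_{J-1}=v$ and $\xi$ is independent of $G_{J-1}$ given $c$. Equality follows.

(ii) Put $Z_i^n=\log(C_{i,0}/\lambda_n)+\epsilon_n\sum_{j<(I-i)\wedge J}Y^n_{i,j}$. When the cells are positive, $Z^n$ is a one-to-one function of $\mathcal Q$. The pair $(Z^n,Y^n)$ is the image of $((\log(C_{i,0}/\lambda_n))_i,Y^n)$ under linear maps that tend to the identity. Since the limit law has a density, $(Z^n,Y^n)\to(\log c,Y)$ in total variation.

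Regard $\{\xi>q\}$ as a set $\mathcal A$ of values of $(\log c,Y)$. By Section~\ref{app:lin} and $P(\xi=q)=0$, the events $\{R>U_\alpha\}$ and $\{(Z^n,Y^n)\in\mathcal A\}$ differ with probability tending to zero. Therefore, uniformly over $\mathcal B\in\sigma(\mathcal Q)$,
\[
P(\{R>U_\alpha\}\cap\mathcal B)\le\alpha P(\mathcal B)+o(1).
\]
The choice $\mathcal B=\{P(R>U_\alpha\mid\mathcal Q)>\alpha\}$ gives $E\big(P(R>U_\alpha\mid\mathcal Q)-\alpha\big)_+\to0$.

(iii) We have $t_{k,\alpha}^2/z_\alpha^2=1+O(1/k)$ and $E|\chi^2_k/k-1|\le\sqrt{2/k}$. The triangle inequality gives the displayed bound.

For the last claim, rescale so that $\Sigma=\operatorname{diag}(\tau_j)$, and let $k=\lceil I/2\rceil$. Here $a_j=(j+1)/(I-j)$ and $a_k\ge1$, so
\[
\sum_{l\ge k}\theta_l=\sum_j\frac{\tau_ja_j^2}{a_{j\vee k}}\le\frac4{I^2}\sum_{j<k}(j+1)^2\tau_j+I\sum_{j\ge k}\tau_j=o(1/I).
\]
On the other hand $v\ge\tau_0/I$, and $\nu_l\ge I/2-1$ for $l<k$.\qed

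\subsection{Proof of Theorem~\ref{thm:minimax}}

For $J<I$, Theorem~\ref{thm:limit} shows that $U_\alpha$ is valid on $\mathcal M$ with $\mathcal K=\sum_lt^2_{\nu_l,\alpha}\theta_l/v\le t^2_{\nu,\alpha}$. For the lower bounds we use the Hunt--Stein device of nearly invariant priors \citep[see][]{kiefer1957}.

In model \eqref{eq:M0} take $\epsilon_n=n^{-1/2}$, and put
\[
\gamma^2=\frac1{\nu+1}-\frac1{I+1},\qquad Z=\frac{\bar N^{(I)}-\bar N^{(\nu)}}\gamma\sim\mathcal N(0,1).
\]
Then $v=\gamma^2\sigma^2$, and $(R-\wh R)/(\epsilon_n\wh T)\to\gamma\sigma Z$ almost surely.

(i) Let $V$ be the sample variance of $N_0,\dots,N_\nu$, and let $O$ be the direction of their residual vector. The variables $Z$, $V$ and $O$ are independent. The triangle is a function of $x=\mu+\sigma\bar N^{(\nu)}$, $s=\sigma\sqrt V$ and $O$. So we can write
\[
k_n(x,s,O)=\frac{(U^n-\wh R)_+}{\epsilon_n\wh T\gamma s}.
\]
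The ratio in the definition of $\mathcal K$ equals $k_n^2V$.

Fix $h>0$. Draw $\log\sigma$ uniformly from $[0,M_1]$ and, independently, $\mu$ uniformly from $[-M_2,M_2]$. A uniform law on a long interval changes little under a bounded shift. So we can choose $M_1$ and then $M_2$ so large that $(x,s,(N_i))$ is within $h$ in total variation of $(\mu,\sigma,(N_i))$. Put $k_n'=k_n(\mu,\sigma,O)$, which is independent of $(Z,V)$.

Validity and Fatou's lemma give $\limsup_nP(Z/\sqrt V>k_n+h)\le\alpha$ under the prior. Student densities are bounded by one, so $\limsup_nE\mathcal T_\nu(k'_n)\le\alpha+2h$. The function $y\mapsto\mathcal T_\nu(\sqrt y)$ is convex and decreasing. For small $h$ and large $B$, Jensen's inequality gives
\[
\liminf_nE\big(k_n'^2\wedge B\big)\ge t^2_{\nu,\alpha'},\qquad \alpha'=\alpha+2h+\mathcal T_\nu(\sqrt B).
\]
Using Fatou's lemma once more,
\[
\sup_{\mathcal M_0}\mathcal K\ge\limsup_nE\big[(k_n^2\wedge B)(V\wedge B)\big]\ge t^2_{\nu,\alpha'}\,E(V\wedge B)-hB^2 .
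\]
Let $h\to0$ and then $B\to\infty$.

(ii) Now the triangle is a function of $x=\mu+\sigma N_0$ alone. Put $k_n(x)=(U^n-\wh R)_+/(\epsilon_n\wh T\gamma)$ and fix $B>1$. Draw $\mu$ uniformly from an interval so long that $(x,(N_i))$ is within $0.01$ in total variation of $(\mu,(N_i))$, both for $\sigma=1$ and for $\sigma=B$.

As in (i), validity at $\sigma=B$ gives $\limsup_nE\bar\Phi(k_n(\mu)/B)\le0.07$. Since $\bar\Phi(1)>0.15$, we have $P(k_n(\mu)>B)\ge0.52$ for large $n$. At $\sigma=1$ this gives $P(k_n(x)>B)\ge1/2$. Hence $\sup_{\mathcal M_0}\mathcal K\ge B^2/2$ for every $B$.\qed

\subsection{Proof of Theorem~\ref{thm:oneyear}}

By \eqref{eq:lin}, the normalized loss converges to $\sum_j(\bar Y_j^{(\nu_j+1)}-\bar Y_j^{(\nu_j)})$, jointly with the $\wh\tau_j/\epsilon_n^2$. Condition on $c$. By \eqref{eq:cov}, the $j$th term has variance $b_j\Sigma_{jj}$.

If $j<l$, then $\nu_l+1\le\nu_j$. By \eqref{eq:cov}, the $j$th term then has the same covariance with $\bar Y_l^{(\nu_l+1)}$ as with $\bar Y_l^{(\nu_l)}$. So distinct terms are uncorrelated, which proves the first claim. The second follows from \eqref{eq:lin1} and Lemma~\ref{lem:student}, with $b_j\Sigma_{jj}$ in the role of $\theta_j$.\qed

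\subsection{Proof of Theorem~\ref{thm:calendar}}

Section~\ref{app:lin} applies to the new limit array. Condition on $c$, and put $\theta_l^{\mathrm{cal}}=(M'\Gamma M)_{ll}$. The limit of the normalized root is centered normal with variance
\[
v+\operatorname{tr}(A\Gamma)=\sum_l\big(\theta_l+\theta_l^{\mathrm{cal}}\big).
\]

The factor $M$ is continuous in $p$, and the constants $\log f_{j,n}$ cancel in the sample variances. Hence $\nu_l\wh\theta_l/\epsilon_n^2$ and $\nu_l\wh\theta_l^{\,\mathrm{cal}}/\epsilon_n^2$ converge, jointly with the root, to $|G_l|^2$ and $|G_l^{\mathrm{cal}}|^2$. Both vectors lie in $\mathbb R^{\nu_l}$ and are linear in $(Y,W)$.

The part of $G_l$ that comes from $Y$ has covariance $\theta_l\Id$. The part of $G_l^{\mathrm{cal}}$ that comes from $W$ has covariance $\theta_l^{\mathrm{cal}}\Id$. In each case the other part is independent of it, so
\[
\Cov(G_l)\succeq\theta_l\Id,\qquad \Cov(G_l^{\mathrm{cal}})\succeq\theta_l^{\mathrm{cal}}\Id .
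\]
Lemma~\ref{lem:student}, applied to these $2J$ vectors, completes the proof.\qed

\end{document}
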